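# Exact asymptotics of robust rank-one M-estimation, with an application to weak factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the global minimizer of the Huber loss, the absolute loss and similar losses over rank-one matrices. The data are a $T\times J$ panel made of one weak factor and i.i.d. symmetric errors with a bounded continuous density and a third moment. We derive the exact limit of the minimized criterion for every limiting ratio $T/J\in[0,1]$. The formula reveals a phase in which the estimator concentrates on a few rows or columns. As a result, an arbitrarily small fraction of gross errors can make the estimated factor almost orthogonal to the true one, although the score is bounded. A delocalization constraint removes this phase and restores the limits of principal components, with Huber's asymptotic variance as the noise level. When factor and loadings have normal empirical distributions, we find the transition in closed form in two cases: normal errors with $T=o(J)$, and the absolute loss with sufficiently heavy normal scale mixtures. In the first case the robust estimator needs a squared signal norm of order $J$, against $\sqrt{TJ}$ for least squares.

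**MSC2020 subject classifications:** Primary 62H25, 62F35; secondary 60B20.

**Keywords and phrases:** Factor model, Huber loss function, localization, low-rank approximation, phase transition.

## 1. Introduction

A common way to protect a factor model against outliers is to fit the low-rank matrix with a robust loss applied to each entry. Versions of this estimator appear in multivariate analysis (Croux et al. [15]), in econometrics (Chen et al. [13], He et al. [19]) and in the analysis of functional magnetic resonance imaging (fMRI) data (Bodelet and La Vecchia [5]).

Bodelet and La Vecchia treat it as a sieve M-estimator on a non-convex sieve space. They obtain a rate of convergence and argue for robustness through a bounded influence function. They also ask in which sense the Huber loss is preferable to other losses, and they leave the limit theory open.

For least squares, the limit theory is well understood even for weak factors. The angle between the estimated and the true factor has an explicit limit, which exhibits the Baik–Ben Arous–Péché transition; see [1], Benaych-Georges and Nadakuditi [3] and Onatski [24]. Similar results hold for Bayes estimators and for principal components of entrywise transformed data (Krzakala et al. [21], Perry et al. [25]). Exact limits are also available for convex robust regression (Donoho and Montanari [16]).

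None of these results applies to the minimizer of a robust loss over low-rank matrices. It is not a spectral statistic, and for the absolute loss its computation is NP-hard already in rank one (Gillis and Vavasis [17]). The available theory concerns strong factors [13, 19], rates of convergence [5, 26], or optimality of the true matrix under sparse corruption [18]. We know of no exact result for weak factors.

We provide one for the model with one factor and unrestricted loadings. The influence function suggests that the estimator should behave like principal components with a modified noise variance. We show that this is true in one phase and false in another.

Section 2 describes the phenomenon and Section 3 sets up the problem. Section 4 contains the limit theorem. Section 5 draws its consequences for robustness, and Section 6 locates the transition. Section 7 lists what remains open. Proofs are in the Appendix.

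## 2. Motivation and preview of the results

### 2.1. Modeling and estimation

We observe
$$y_{t,j}=X_{t,j}+\epsilon_{t,j},\qquad X=\lambda_J\,zm^\top/\sqrt T,\qquad t\le T,\ j\le J. \tag{2.1}$$
The factor $z$ and the loadings $m$ are non random, with $\|z\|^2=T$ and $\|m\|^2=J$. Here $\|\cdot\|$ is the Euclidean or Frobenius norm, so $\|X\|^2=\lambda_J^2J$. For a loss $\gamma$, the *gain* of a matrix $h$ is
$$H(h)=\sum_{t,j}\{\gamma(y_{t,j})-\gamma(y_{t,j}-h_{t,j})\}.$$
The estimator $\hat X=\hat u\hat v^\top$ is any maximizer of $H$ over matrices of rank at most one. This is estimator (2.2) of [5] with one factor, no intercept function, and as many basis functions as locations.

### 2.2. Two ways of fitting noise

Take $X=0$ and $\psi=\gamma'$. If all entries of $h$ are small, $H$ is nearly quadratic. The best gain is then governed by the top singular value of the matrix $(\psi(\epsilon_{t,j}))$. It is about $e_0(\sqrt T+\sqrt J)^2$, where $e_0=E\psi^2/(2E\psi')$.

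A rank-one matrix can also reproduce one row and one column of the data while staying close to zero elsewhere. This requires a very large entry where the two meet, which is cheap if $\gamma$ grows linearly. Such a *cross* gains about $(T+J)E\gamma(\epsilon)$.

Gross errors have a bounded effect on $e_0$ and an unbounded effect on $E\gamma(\epsilon)$. Even for normal errors we have $E\gamma(\epsilon)>e_0$, so the cross wins when $T$ is much smaller than $J$. Theorem 1 resolves the competition between these fits and all intermediate ones.

## 3. Setting

### 3.1. Notation and basic notions

**Condition 1.** *The loss $\gamma$ is convex and even, with $\gamma(0)=0$. Its derivative $\psi$ is concave on $(0,\infty)$ and tends to $1$ at infinity.*

**Condition 2.** *The errors are i.i.d. with an even, bounded and continuous density $f$. Moreover $f(0)>0$ and $E|\epsilon|^3<\infty$.*

**Condition 3.** *We have $T,J\to\infty$, $T/J\to\alpha\in[0,1]$, $\lambda_J\to\lambda\in[0,\infty)$ and $\max|X_{t,j}|\to0$. The empirical distributions of the coordinates of $z$ and $m$ converge weakly to the laws of variables $Z$ and $M$ with $EZ^2=EM^2=1$.*

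Condition 1 covers the Huber loss, with $\psi(x)=\max\{-1,\min(1,x/c)\}$, and the absolute loss. Panels with $T>J$ can be transposed. We set
$$\sigma^2=E\psi(\epsilon)^2,\quad d=\int f\,d\psi,\quad \tau=\frac\sigma d,\quad e_0=\frac{\sigma^2}{2d},\quad \kappa=\frac{E\gamma(\epsilon)}{e_0},\quad \theta=\frac{\lambda^2}{\tau^2}.$$
Thus $\tau^2$ is the asymptotic variance of the location M-estimator (Huber [20]) and $\theta$ is a signal-to-noise ratio. We also set
$$\mathcal B=\begin{cases}(1+\sqrt\alpha)^2,&\theta\le\sqrt\alpha,\\ (1+\theta)(1+\alpha/\theta),&\theta>\sqrt\alpha.\end{cases}$$
We measure localization by $\ell(u)=|u|_\infty/\|u\|$. By Condition 3, $\ell(z)$ and $\ell(m)$ tend to zero. We write w.h.p. for "with probability tending to one".

**Definition 1** (PCA law). *Let $\alpha+\theta>0$. An estimator $uv^\top$ follows the PCA law if, in probability,*
$$\cos^2(u,z)\to\frac{(\theta^2-\alpha)_+}{\theta^2+\alpha\theta}\qquad\text{and, when }\alpha>0,\qquad \cos^2(v,m)\to\frac{(\theta^2-\alpha)_+}{\theta^2+\theta}.$$
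*Both limits are read as zero when $\theta=0$.*

These are the limits for principal components under $N(0,\tau^2)$ errors [3].

### 3.2. The variational problem

For a finite real sequence $a$, define the random concave function
$$A_a(v)=\sum_i\{\gamma(\epsilon_i)-\gamma(\epsilon_i-a_iv)\}.$$

**Definition 2** (Configuration). *A configuration consists of a number $r\ge0$, finite sequences $a,b$, and random variables $V,U$ with $EV^2\le1$ and $EU^2\le1$. The variable $V$ is defined jointly with independent variables $G\sim N(0,1)$, $M,\epsilon_1,\epsilon_2,\dots$. The variable $U$ is defined jointly with independent variables $G'\sim N(0,1)$, $Z,\epsilon_1,\epsilon_2,\dots$. We write*
$$s=E(GV),\quad \mu=E(MV),\quad s'=E(G'U),\quad \mu'=E(ZU),\quad S=s+\sqrt\alpha\,s'+\sqrt\theta\,\mu\mu'.$$
*The value of the configuration is*
$$\mathcal F=\sigma rS-\tfrac d2r^2+EA_a(V)+\alpha\,EA_b(U), \tag{3.1}$$
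*and $\mathcal P$ is the supremum of $\mathcal F$ over all configurations.*

The variables $U$ and $V$ describe typical coordinates of the fitted factor and loadings, and $r$ is the amplitude of their product. The sequences $a$ and $b$ describe exceptional rows and columns. We put $w=s^2+\mu^2$ and $w'=s'^2+\mu'^2$. Both are at most $1$ by Bessel's inequality.

With $a=b=0$ the best value is $e_0\mathcal B$; see (A.5). The cross corresponds to $r=0$, sequences of length one, and $aV=\epsilon_1$, $bU=\epsilon_1$. Hence
$$\mathcal P\ge e_0\max\{\mathcal B,(1+\alpha)\kappa\}. \tag{3.2}$$

## 4. Asymptotics

The following lemma attaches a configuration to every fit with nonnegative gain.

**Lemma 1** (Basic inequality). *Assume Conditions 1–3 and let $\delta>0$. W.h.p., for every $h=uv^\top$ with $H(h)\ge0$ there are a configuration and a multiple $\bar u$ of $u$ such that $H(h)/J\le\mathcal F+\delta$ and*
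$$\big|\|\bar u\|^2-r^2-\|a\|^2\big|\le\delta,\qquad \big|\langle\bar u,z\rangle/\sqrt T-r\mu'\big|\le\delta,\qquad |a|_\infty\le|\bar u|_\infty+\delta. \tag{4.1}$$
*If $\alpha>0$, a multiple $\bar v$ of $v$ also satisfies (4.1), with $(r/\sqrt\alpha,b,\mu,m/\sqrt J)$ in place of $(r,a,\mu',z/\sqrt T)$.*

Our main result is that the resulting upper bound is attained.

**Theorem 1.** *Under Conditions 1–3, $\mathcal P$ is finite and $H(\hat X)/J\to\mathcal P$ in probability.*

For the upper bound we separate the large coordinates of $u$ and $v$ from the rest, and apply the Sudakov–Fernique inequality to the rest. Related separations occur in the work of Chen and Sen [12] and Cook et al. [14] on other random matrix problems.

For the lower bound we use an approximate message passing iteration, which goes back to Bolthausen [6]. Montanari and Richard [23] matched these two tools for nonnegative principal components. In general the two bounds need not agree. Here the convexity of the loss and the freedom to rescale $a$ imply the stability inequality (A.4), which makes them agree.

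## 5. Robust inference

**Theorem 2.** *Assume Conditions 1–3.*

*(i) Suppose that $\mathcal P>e_0\mathcal B$, which holds if $(1+\alpha)\kappa>\mathcal B$. Then there is $c>0$ such that $\max\{\ell(\hat u),\ell(\hat v)\}\ge c$ w.h.p. If $\alpha=0$, then $\ell(\hat u)\ge c$ w.h.p.*

*(ii) If $\kappa>\mathcal B$, then $|\cos(\hat u,z)|\le 2\sqrt{\mathcal B}/(\kappa-\mathcal B)+o_P(1)$.*

*(iii) Let $\alpha+\theta>0$, $\eta_J\to0$ and $\eta_J\sqrt T\to\infty$. Any maximizer of $H(uv^\top)$ subject to $\ell(u)\le\eta_J$ and $\ell(v)\le\eta_J$ follows the PCA law.*

Consider errors with law $(1-\eta)N(0,1)+\eta N(0,\varsigma^2)$, for a fixed $\eta\in(0,1)$. As $\varsigma\to\infty$, the constants $e_0$ and $\mathcal B$ stay bounded and $\kappa\to\infty$. By (ii), for any $\lambda$ and however small $\eta$ is, a fixed large $\varsigma$ makes the estimated factor almost orthogonal to the truth. A bounded score therefore does not ensure robustness on this non-convex space.

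Part (iii) gives a remedy, and it also gives a sense in which the Huber loss is best. The limits in the PCA law decrease with $\tau^2$. A suitably tuned Huber loss minimizes the largest $\tau^2$ over a symmetric gross-error neighborhood of the normal law [20], and the least favorable law satisfies Condition 2. Among the constrained estimators, this loss thus maximizes the worst limiting squared cosine over the members of the neighborhood that satisfy Condition 2.

## 6. Application to dimensionality reduction

### 6.1. Normal factor and loadings

We now suppose that $Z$ and $M$ are standard normal. This covers typical realizations of centered stationary ergodic Gaussian sequences, such as an autoregressive factor. Let $\bar\kappa$ be the smallest number in $[1,\infty]$ such that
$$EA_a(V)\le\bar\kappa\,e_0\,[1-\{E(GV)\}^2]\qquad\text{for all }a\text{ and all }V\text{ with }EV^2\le1. \tag{6.1}$$
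It depends only on the loss and on the error law. Let
$$D=\begin{cases}\max(\sqrt\alpha,\theta),&\theta\le1,\\ (\theta+\alpha/\theta)/(1+\alpha),&\theta>1.\end{cases}$$

**Theorem 3.** *Assume Conditions 1–3, with $Z$ and $M$ standard normal. Then $\kappa\le\bar\kappa<\infty$, and:*

*(i) If $D>\bar\kappa-1$, then $\mathcal P=e_0\mathcal B$ and $\hat X$ follows the PCA law.*

*(ii) If $\alpha=0$ and $\theta<\bar\kappa-1$, then $\ell(\hat u)\ge c$ w.h.p., for some $c>0$.*

When $T=o(J)$, the direction of the factor is therefore estimated consistently if $\theta>\bar\kappa-1$, and inconsistently if $\theta<\bar\kappa-1$.

### 6.2. The transition in closed form

The next theorem states that a single exceptional row is extremal in (6.1).

**Theorem 4.** *Assume Conditions 1 and 2. Suppose that either (a) the errors are normal, or (b) $\gamma(x)=|x|$ and the errors are a scale mixture of centered normal laws. Then $\bar\kappa=\kappa>1$.*

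**Corollary 1.** *Assume the hypotheses of Theorems 3 and 4. If $\alpha=0$ or $\kappa\ge2$, then*
$$\mathcal P=e_0\max\{\mathcal B,(1+\alpha)\kappa\}.$$
*Suppose that $\alpha=0$ or $\kappa>2$, and let $\theta_c$ be the largest root of*
$$\theta^2-(1+\alpha)(\kappa-1)\theta+\alpha=0.$$
*If $\theta>\theta_c$, then $\hat X$ follows the PCA law. If $\theta<\theta_c$, then $\cos(\hat u,z)\to0$ in probability, and $\ell(\hat u)\ge c$ w.h.p. for some $c>0$.*

*Some comments.* (1) Let the errors be $N(0,1)$ and let $T=o(J)$, the usual shape of an fMRI panel. Least squares recovers the factor as soon as $\|X\|^2\gg\sqrt{TJ}$ (Cai and Zhang [9]). For every loss in Condition 1, the robust estimate jumps from orthogonality to consistency at $\|X\|^2=\tau^2(\kappa-1)J$. We have $\kappa\approx1.08$ for the Huber loss with $c=1.345$, and $\kappa=4/\pi$ for the absolute loss. The price of robustness is thus unbounded, even for a loss with 95% classical efficiency.

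(2) For the absolute loss, $\kappa=4f(0)E|\epsilon|$. The law $0.9N(0,1)+0.1N(0,100)$ gives $\kappa\approx2.20$. In a square panel, $\theta_c\approx1.87$, and at that point the limit of $\cos^2(\hat u,z)$ jumps from $0$ to about $0.46$. The PCA law has a continuous transition at $\theta=1$.

(3) The case $\lambda=0$ concerns the best rank-one $\ell_1$ approximation of pure noise. For Laplace entries, its gain is asymptotic to $(T+J)E|\epsilon|$ for every $\alpha$. For $N(0,1)$ entries and $\sqrt\alpha>4/\pi-1$, it is asymptotic to $\sqrt{\pi/8}\,(\sqrt T+\sqrt J)^2$.

## 7. Conclusion and outlook

We have obtained the exact limit of robust rank-one fitting with a weak factor, identified a localized phase, and shown that a constraint removes it.

Our results do not cover several factors, or loadings restricted to a spline space of dimension smaller than $J$. For $\alpha>0$ and $\kappa<2$, Theorem 1 still applies, but our explicit conditions for the two phases leave a gap. Confidence intervals for individual coordinates and efficient computation of the constrained estimator also remain open.

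## Appendix A: Proofs of Theorems

The letters $c,C$ denote positive constants that may change from line to line. "Rank one" includes the zero matrix. Put $\rho(x)=\min(x^2,|x|)$, and let $\rho(h)$ be the sum of $\rho$ over the entries of a vector or matrix $h$. Since $x\mapsto\rho(\sqrt x)$ is subadditive, $\rho(h)\ge\rho(\|h\|)$.

Let $\Gamma(x)=E\{\gamma(\epsilon-x)-\gamma(\epsilon)\}$. Then $\Gamma'(x)=-E\psi(\epsilon-x)$, and $\Gamma''(x)=\int f(x+t)\,d\psi(t)$ is bounded and continuous with $\Gamma''(0)=d>0$. Hence $\Gamma\ge c\rho$ and $|\Gamma'(x)|\le\min(1,C|x|)$.

By Condition 3, the empirical laws of $z$ and $m$ converge in the quadratic Wasserstein distance $W_2$. In particular their squares are uniformly integrable.

The next three lemmas are proved in Appendix B.

**Lemma 2.** *(i) There is $C_1$ such that, w.h.p., every rank-one $h$ with $H(h)\ge0$ has $\rho(h)\le C_1J$.*

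*(ii) For each $\delta>0$ there is $\beta>0$ such that, w.h.p., $H(h)\le\delta J$ for every rank-one $h$ with at most $\beta J$ nonzero rows and at most $\beta J$ nonzero columns.*

*(iii) For all $R,\delta>0$ there is $\eta>0$ such that, w.h.p., $|H(h)-H(h')|\le\delta J$ for all rank-one $h,h'$ of norm at most $R\sqrt J$ with $\|h-h'\|\le\eta\sqrt J$.*

**Lemma 3.** *Let $W$ be a $T\times J$ standard Gaussian matrix and let $H^W(h)=\langle\sigma W+dX,h\rangle-d\|h\|^2/2$. Fix $R$. Uniformly over non random families of rank-one matrices $h_i$ with entries bounded by $R/\sqrt T$, and over bounded families of numbers $Q_i$,*
$$E\sup_i\{H(h_i)+Q_i\}=E\sup_i\{H^W(h_i)+Q_i\}+o(J).$$

**Lemma 4.** *The following bounds hold for $(a,V,w)$, and likewise for $(b,U,w')$.*

*(i) $EA_a(V)\le\min(C,\sigma\|a\|)$.*

*(ii) For each $\delta>0$ there is $\eta>0$ such that $|a|_\infty\le\eta(1+\|a\|)$ implies $EA_a(V)\le e_0(1-w)+\delta$.*

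*(iii) There is $c>0$ such that $1-w\le c^2$ implies $EA_a(V)\le\sqrt{1-w}\,\|a\|-c\rho(\|a\|)$.*

We also need a concentration bound. Let $\Xi$ be the supremum of $H$ over a non random set of matrices of norm at most $R\sqrt J$. Changing $y_{t,j}$ changes $H(h)$ by at most $2|h_{t,j}|$. The Efron–Stein inequality and its exponential version [7, Theorems 3.1 and 6.7] give
$$\operatorname{Var}\Xi\le CR^2J,\qquad P(\Xi>E\Xi+x)\le\exp\{-x^2/(CR^2J)\}. \tag{A.1}$$

### Proof of Lemma 1

It suffices to obtain errors $C\delta$, for $\delta<1$. Choose $\beta_0$ so that Lemma 2(ii) holds with $\beta=3\beta_0$. Let $\eta_0\le\delta$ be given by Lemma 2(iii) with $R=1$, and fix an integer $k>2C_1/\eta_0^2$. The numbers $\beta_0>\beta_1>\dots>\beta_k$ are chosen recursively in Steps 2 to 4.

*Step 1: reduction to three blocks.* Rank rows by decreasing $|u_t|$ and columns by decreasing $|v_j|$. For $i<k$, write $\beta=\beta_i$ and $\beta'=\beta_{i+1}$. Call a row *top*, *middle* or *bulk* according as its rank is at most $\lceil\beta'T\rceil$, lies in $(\lceil\beta'T\rceil,\lceil\beta T\rceil]$, or is larger. Do the same for columns.

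The middle ranges for different $i$ are disjoint. By Lemma 2(i), for some $i$ the middle rows and columns contribute at most $\eta_0^2J$ to $\rho(h)$. Fix this $i$ and split $u=u^1+u^2+u^3$ and $v=v^1+v^2+v^3$ accordingly. The gain is additive over blocks.

The block $(u^1+u^2)(v^1+v^2)^\top$ has gain at most $\delta J$. Each entry of $u^2v^{3\top}$ or $u^3v^{2\top}$ is dominated in absolute value by $\beta'^2TJ$ entries of $h$, so it is eventually smaller than $1$. These two blocks therefore have norm at most $\eta_0\sqrt J$, and gain at most $\delta J$ each.

Let $u_*$ and $v_*$ be the absolute values of rank $\lceil\beta T\rceil$ and $\lceil\beta J\rceil$. With $0/0=0$, put
$$\mathbf u=u^3/u_*,\quad \mathbf v=v^3/v_*,\quad r=\sqrt T\,u_*v_*,\quad a=v_*u^1,\quad b=u_*v^1.$$
Then $|\mathbf u|_\infty\le1$, $|\mathbf v|_\infty\le1$, and
$$H(h)\le H(r\mathbf u\mathbf v^\top/\sqrt T)+H(a\mathbf v^\top)+H(\mathbf ub^\top)+3\delta J. \tag{A.2}$$
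Each of $\beta^2TJ\rho(u_*v_*)$, $\beta J\rho(v_*\|u\|)$ and $\beta T\rho(u_*\|v\|)$ is at most $C_1J$. Hence $r$ and $v_*\|u\|$ are bounded by a constant $R=R(\beta)$, and so is $u_*\|v\|$ if $\alpha>0$. If $\alpha=0$, Lemma 2(ii) gives $H(\mathbf ub^\top)\le\delta J$, and we replace $b$ by $0$.

*Step 2: discretization.* Take $\eta$ small in terms of $\delta$ and $R$. Let $I$ and $I'$ be the sets of top rows and top columns. Round $r$, $a$ and $b$ to $\eta$-nets of their ranges, keeping the supports within $I$ and $I'$. By Lemma 2(iii), this changes the right side of (A.2) by at most $3\delta J$.

Record also a closed cube, from a grid of side $\eta$, that contains
$$\big(\|\mathbf u\|/\sqrt T,\ \|\mathbf v\|/\sqrt J,\ \langle\mathbf u,z\rangle/T,\ \langle\mathbf v,m\rangle/J\big).$$
Let $p,q>0$ be the upper endpoints of its first two sides. A *label* consists of $I$, $I'$, the rounded $r,a,b$, and the cube. The logarithm of the number of labels is at most $C\beta'J\log\{CR/(\eta\beta')\}+O(\log J)$.

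For each label, let $\Xi$ be the maximum of the sum of the three gains in (A.2). The maximum is over the $\mathbf u\in[-1,1]^T$ and $\mathbf v\in[-1,1]^J$ that vanish on $I$ and $I'$ and are compatible with the cube. If $\beta'$ is small enough, (A.1) shows that w.h.p. $\Xi\le E\Xi+\delta J$ for all labels.

*Step 3: Gaussian comparison.* Fix a label. We have $E|\psi(y_{t,j}-x)-\psi(\epsilon_{t,j}-x)|\le C|X_{t,j}|$ for all $x$. Replacing $y$ by $\epsilon$ in the last two gains thus changes $E\Xi$ by at most
$$C\sum_{t,j}(|a_t|+|b_j|)|X_{t,j}|\le CRJ\big(\|z_I\|/\sqrt T+\|m_{I'}\|/\sqrt J\big).$$
This is at most $\delta J$ for small $\beta'$, by uniform integrability. The two gains become
$$Q(\mathbf u,\mathbf v)=\sum_jA_a^{(j)}(\mathbf v_j)+\sum_tA_b^{(t)}(\mathbf u_t),$$
where the superscript indicates the column or row whose errors are used. The function $Q$ is independent of the first gain. We condition on $Q$ and use Lemma 3 to replace that gain by $H^W$.

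Add one coordinate to each of $\mathbf u$ and $\mathbf v$, so that their norms equal $p\sqrt T$ and $q\sqrt J$, and enlarge $W$ accordingly. By Jensen's inequality, this does not decrease the expected maximum. For vectors with these norms, the increments of $\mathbf u^\top W\mathbf v$ have variance at most that of the increments of $p\sqrt T\langle g,\mathbf v\rangle+q\sqrt J\langle g',\mathbf u\rangle$, where $g,g'$ are independent standard Gaussian vectors.

We apply the Sudakov–Fernique inequality, which allows a common mean function [10]. The added coordinates contribute $O(\sqrt J)$, so
$$E\Xi\le E\max_{\mathbf u,\mathbf v}\Big\{\sigma r\Big(p\langle g,\mathbf v\rangle+q\sqrt{\tfrac JT}\langle g',\mathbf u\rangle\Big)+\frac{d\lambda_Jr}{T}\langle\mathbf u,z\rangle\langle\mathbf v,m\rangle+Q\Big\}-\frac d2(rpq)^2J+C\delta J. \tag{A.3}$$

Take a measurable maximizer $(\mathbf u^*,\mathbf v^*)$ and independent uniform indices $t$ and $j$. Set $V=\mathbf v^*_j/q$ and $G=g_j$. The variables $g_j$, $m_j$ and $(\epsilon_{i,j})_{i\in I}$ are independent. Using extra randomness, couple $m_j$ to $M$ with $L^2$ error $o(1)$. Define $U=\mathbf u^*_t/p$, $G'$ and $Z$ in the same way.

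The normalized inner products with $z$ and $m$ vary by at most $\eta$ over the cube. Also $d\lambda=\sigma\sqrt\theta$. Therefore (A.3) gives $E\Xi/J\le\mathcal F+C\delta$ for the configuration $(rpq,\,qa,\,pb,\,V,\,U)$.

*Step 4: proof of (4.1).* Take $\bar u=qv_*u$. The following statements hold up to errors $C_R\eta$. The top part of $\bar u$ is $qa$. Its middle part has norm at most $\eta_0$. Its bulk part has norm $rpq$, and inner product $rpq\,\mu'$ with $z/\sqrt T$.

The inner product of the top part with $z/\sqrt T$ is at most $CR\|z_I\|/\sqrt T\le\delta$, for small $\beta'$. This gives (4.1). For $\alpha>0$, the same argument applies to $\bar v=pu_*v$. □

### Proof of Theorem 1

Lemma 4(i) shows that $\mathcal P<\infty$, and Lemma 1 gives the upper bound. For the lower bound, fix a configuration. By continuity we may assume $r>0$. Let $a$ and $b$ have length $k$. In Step 1 we replace $\gamma$, inside $A_a$ and $A_b$, by its convolution with a narrow normal density. This changes these functions uniformly by an arbitrarily small amount.

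*Step 1: a stable configuration.* Keep $r,b,U$ fixed and put $Y=\sigma r(G+\sqrt\theta\,\mu'M)$. Maximize
$$E\{YV+A_{\xi a}(V)\}\qquad\text{over }\xi\in[0,1]\text{ and }EV^2\le1.$$
A maximizer exists, since the functional is concave and continuous in $V$, and uniformly Lipschitz in $\xi$. Passing to it does not decrease $\mathcal F$. Rename $\xi a$ as $a$.

Let $\nu\ge0$ be a Lagrange multiplier, so that $V$ maximizes $E\{YV+A_a(V)-\nu V^2/2\}$ over $L^2$. As $A_a$ is Lipschitz and $Y$ is unbounded, $\nu>0$. Hence $EV^2=1$, and $V$ is the unique solution of
$$\nu V=Y+A_a'(V).$$
Thus $V=\varphi(G,\omega)$, where $\omega=(M,\epsilon_1,\dots,\epsilon_k)$, the function $\varphi$ is Lipschitz, and $0\le\partial_G\varphi\le\sigma r/\nu$.

Shrinking $a$ cannot increase the functional, so $E\{VA_a'(V)\}\ge0$. Next, $V$ is nondecreasing in $Y$ and odd in $(Y,\epsilon)$. By the symmetry of $G$ and of the errors, $E(V\mid M)$ is an odd nondecreasing function of $\sqrt\theta\,\mu'M$. Hence $\sqrt\theta\,\mu\mu'\ge0$.

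Multiplying the equation for $V$ by $V$ and taking expectations now gives $\nu\ge\sigma rs$. Gaussian integration by parts gives $s=E\partial_G\varphi$. Therefore
$$E(\partial_G\varphi)^2\le\sigma rs/\nu\le1. \tag{A.4}$$

Replace $\varphi$ by $\sqrt{1-\eta^2}\,\varphi+\eta\zeta$, where $\eta$ is small and $\zeta$ is an independent random sign appended to $\omega$. This keeps $E\varphi^2=1$, makes $E(\partial_G\varphi)^2<1$, and changes $\mathcal F$ by an arbitrarily small amount.

If $\alpha>0$, repeat the construction for $(b,U)$ with $V$ fixed, which gives $U=\chi(G',\omega')$. If $\alpha=0$, take $b=0$ and $U=\pm Z$, with the sign of $\mu$. This does not decrease $\mathcal F$.

*Step 2: realization in the Gaussian model.* Reserve the first $k$ rows and columns, and let $W$ be a Gaussian matrix on the remaining ones. The mark $\omega_j$ of column $j$ consists of $m_j$, its errors in the reserved rows, and a random sign. Define $\omega'_t$ likewise. We condition on the marks, whose empirical laws converge in $W_2$ in probability.

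For $\alpha>0$, start from $\mathbf u^0=(1,\dots,1)^\top$ and $\mathbf v^{-1}=0$, and iterate
$$g^n=W^\top\mathbf u^n/\sqrt T-s'\sqrt{T/J}\,\mathbf v^{n-1},\qquad \mathbf v^n_j=\varphi(g^n_j,\omega_j),$$
$$g'^{\,n}=W\mathbf v^n/\sqrt J-s\sqrt{J/T}\,\mathbf u^n,\qquad \mathbf u^{n+1}_t=\chi(g'^{\,n}_t,\omega'_t).$$
We use the state evolution theorem (Bayati and Montanari [2], Berthier et al. [4]). For fixed $n$, it states that the empirical law of $(g^0_j,\dots,g^n_j,\omega_j)$ converges in $W_2$, in probability. In the limit, the first $n+1$ coordinates are centered Gaussian and independent of $\omega$, with covariances $\lim\langle\mathbf u^i,\mathbf u^l\rangle/T$. The same holds for the $g'^{\,i}$, with covariances $\lim\langle\mathbf v^i,\mathbf v^l\rangle/J$. Here all variances equal $1$.

Let $\Lambda_\varphi(x)=E\varphi(G_1,\omega)\varphi(G_2,\omega)$, where $G_1,G_2$ are standard normal with correlation $x$. Then $\Lambda_\varphi(1)=1$ and $|\Lambda'_\varphi|\le E(\partial_G\varphi)^2<1$. The same is true of $\Lambda_\chi$. The numbers $c_n=\lim\langle\mathbf v^{n-1},\mathbf v^n\rangle/J$, $n\ge1$, satisfy $c_{n+1}=\Lambda_\varphi(\Lambda_\chi(c_n))$, so $c_n\to1$. By the definition of $g^n$,
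$$\frac{\mathbf u^{n\top}W\mathbf v^n}{J\sqrt T}\to s+\sqrt\alpha\,s'c_n.$$
Take $(\mathbf u,\mathbf v)=(\mathbf u^n,\mathbf v^n)$ for a large fixed $n$. For $\alpha=0$, take instead $\mathbf u=\pm z$, $g=W^\top\mathbf u/\|\mathbf u\|$ and $\mathbf v_j=\varphi(g_j,\omega_j)$, and use the law of large numbers.

In both cases, for any prescribed $\delta>0$, w.h.p.
$$H^W(r\mathbf u\mathbf v^\top/\sqrt T)+\sum_jA_a^{(j)}(\mathbf v_j)+\sum_tA_b^{(t)}(\mathbf u_t)\ge(\mathcal F-\delta)J.$$
Truncating the coordinates of $\mathbf u$ and $\mathbf v$ at a large constant $R$ costs at most $\delta J$. This follows from the $W_2$ convergence and $\|W\|_{\rm op}=O_P(\sqrt J)$.

*Step 3: return to $H$.* The supremum of the last expression over vectors bounded by $R$ is nonnegative. Its expectation is therefore at least $(\mathcal F-3\delta)J$ for large $J$. Apply Lemma 3 conditionally on the marks. Then restore the signal in the reserved rows and columns, at a cost $O(J\max|X_{t,j}|)$. By the variance bound in (A.1), w.h.p. some $\mathbf u,\mathbf v$ bounded by $R$ satisfy
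$$H(r\mathbf u\mathbf v^\top/\sqrt T)+H(a\mathbf v^\top)+H(\mathbf ub^\top)\ge(\mathcal F-4\delta)J.$$
These are three of the four blocks of $uv^\top$, where $u=(a,\,r\mathbf u/\sqrt T)$ and $v=(\sqrt T\,b/r,\,\mathbf v)$. The fourth block has $k^2$ entries of size $O(\sqrt T)$. Since $\gamma$ is Lipschitz, its gain is $O(\sqrt T)=o(J)$. □

### Preliminaries for Theorems 2 and 3

By Lemma 1 with $\delta\to0$ slowly, and by Theorem 1, w.h.p. $\hat X$ is matched to a configuration of value $\mathcal P-o(1)$. It thus suffices to study non random sequences of configurations. Along them $r$ is bounded, by Lemma 4(i).

Put $K_\theta(x)=2\int_0^x\max(\sqrt\alpha,\theta t)\,dt$, so that $\mathcal B=1+\alpha+K_\theta(1)$. By Cauchy–Schwarz,
$$|S|\le\{w(1+\theta\mu'^2)\}^{1/2}+\{\alpha(w'-\mu'^2)\}^{1/2}.$$
The right side is concave in $\mu'^2$. It is largest at $\mu'^2=(\theta^2ww'-\alpha)_+/(\theta^2w+\alpha\theta)$, read as zero if the denominator vanishes. Substitution gives
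$$S^2\le w+\alpha w'+K_\theta(x),\qquad x=\sqrt{ww'}. \tag{A.5}$$
In particular $\max S^2=\mathcal B$, and the maximum is attained by linear $V$ and $U$. If $\alpha+\theta>0$, then at every maximizer $\mu'^2$ and $\mu^2$ equal the limits in Definition 1.

Suppose that, for some $\Delta\ge0$,
$$EA_a(V)\le(1+\Delta)e_0(1-w),\qquad \alpha EA_b(U)\le\alpha(1+\Delta)e_0(1-w'). \tag{A.6}$$
We have $\sigma rS-dr^2/2=e_0S^2-d(r-\tau S)^2/2$. Minimizing $x^2/w'+\alpha w'$ over $w'\le1$ shows that $w+\alpha w'\ge K_1(x)$. Hence
$$\mathcal F/e_0-(1+\alpha)(1+\Delta)\le K_\theta(x)-\Delta(w+\alpha w')\le K_\theta(x)-\Delta K_1(x). \tag{A.7}$$

*Claim. If $\alpha+\theta>0$, $\liminf\mathcal F\ge e_0\mathcal B$ and $x\to1$, then the matched vectors follow the PCA law.*

By Lemma 4(iii), the last two terms of (3.1) have nonpositive upper limits. The first two sum to at most $e_0\mathcal B$. Hence the last two tend to zero, $S\to\sqrt{\mathcal B}$ and $r\to\tau\sqrt{\mathcal B}$. Lemma 4(iii) then gives $\|a\|\to0$, and $\|b\|\to0$ if $\alpha>0$. By (4.1), the squared cosines differ from $\mu'^2$ and $\mu^2$ by $o(1)$. This proves the claim.

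### Proof of Theorem 2

(i) Suppose that $\ell(\hat u)$ is small, and that $\ell(\hat v)$ is small too if $\alpha>0$. By (4.1) and Lemma 4(ii), (A.6) holds with $\Delta=0$ up to a small additive error. Up to such an error, (A.7) gives
$$\mathcal F\le e_0\{1+\alpha+K_\theta(x)\}\le e_0\mathcal B. \tag{A.8}$$
This contradicts $\mathcal F\to\mathcal P>e_0\mathcal B$.

(ii) Along a maximizing sequence, $r-\tau S_+\to0$, so $r\le\tau\sqrt{\mathcal B}+o(1)$. Keeping $(b,U)$ and taking $r=0$ and $aV=\epsilon_1$ shows that $\mathcal P\ge\kappa e_0+\alpha EA_b(U)$. Comparing with (3.1) and using Lemma 4(i),
$$\sigma\|a\|\ge EA_a(V)\ge e_0(\kappa-\mathcal B)-o(1).$$
By (4.1), $|\cos(\hat u,z)|\le r/\|a\|+o(1)$. The result follows because $\sigma\tau=2e_0$.

(iii) Apply the lower bound construction with $a=b=0$. It gives vectors with bounded coordinates and gain at least $(e_0\mathcal B-\delta)J$. By Lemma 2(iii), their norms are at least $c\sqrt T$ and $c\sqrt J$, so they eventually satisfy the constraints.

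By Lemma 1, the constrained maximizer is therefore matched to configurations with $\liminf\mathcal F\ge e_0\mathcal B$. These satisfy (A.8) with error $o(1)$. Since $K_\theta$ is strictly increasing, $x\to1$, and the Claim applies. □

### Proof of Theorem 3

Taking $aV=\epsilon_1$ in (6.1) gives $\kappa\le\bar\kappa$. To bound $\bar\kappa$, take $M$ independent of all other variables, so that $w=s^2$. Lemma 4(iii) gives $EA_a(V)\le C(1-w)$ when $1-w\le c^2$, and Lemma 4(i) gives the same bound otherwise.

(i) If $w>0$, the variable $(sG+\mu M)/\sqrt w$ is standard normal and independent of the errors. Its inner product with $V$ is $\sqrt w$. Hence (6.1) implies (A.6) with $\Delta=\bar\kappa-1$.

The ratio $K_\theta'/K_1'$ is at least $D$ on $(0,1]$ if $\theta\le1$. If $\theta>1$, it is nondecreasing and $K_\theta(1)/K_1(1)=D$. In both cases
$$K_\theta(1)-K_\theta(x)\ge D\{K_1(1)-K_1(x)\}.$$
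As $D>\Delta$, the right side of (A.7) has its unique maximum at $x=1$. Since $K_1(1)=1+\alpha$, this gives $\mathcal P=e_0\mathcal B$, and $x\to1$ along maximizing sequences. The Claim applies.

(ii) By the definition of $\bar\kappa$, there are $a$ and $V$ with $EA_a(V)>(1+\theta)e_0(1-s_0^2)$. Here $s_0=E(G_0V)\ge0$, and $G_0$ is standard normal and independent of the errors. Realize $G_0$ as $(G+\sqrt\theta M)/\sqrt{1+\theta}$ and take $U=Z$. Then $S=s_0\sqrt{1+\theta}$, and $r=\tau S$ gives $\mathcal F>e_0(1+\theta)=e_0\mathcal B$. Now apply Theorem 2(i). □

### Proof of Theorem 4

Put $e=E\gamma(\epsilon)$. We show that, for all $a$ and all $\nu>0$,
$$E\max_v\{\sqrt{2\nu e}\,Gv-\nu v^2/2+A_a(v)\}\le e. \tag{A.9}$$
Evaluating at $v=V$, with $s\ge0$ without loss of generality, gives $EA_a(V)\le e-\sqrt{2\nu e}\,s+\nu/2$. Optimizing over $\nu$ gives $EA_a(V)\le e(1-s^2)$. Together with $\kappa>1$, this yields $\bar\kappa=\kappa$.

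(a) By rescaling, assume unit variance. For $0\le t<1$, let $\gamma_t$ be the convolution of $\gamma$ with $N(0,1-t)$. By Condition 1, the measure $d\psi$ is a mixture of uniform measures on symmetric intervals, possibly with an atom at zero. Hence $0<\gamma_t''\le D_t:=\gamma_t''(0)$. Put $k(t)=\int_0^tD_x\,dx$. The heat equation gives $k(1)=2e$.

Let $a$ have length $n$, and define
$$\Psi(t,x,\xi)=\min_v\Big\{\frac\nu2v^2-\sqrt\nu\,\xi v+\sum_{i=1}^n\gamma_t(x_i-a_iv)\Big\},\qquad \phi(t)=E\Psi\big(t,\sqrt t\,\epsilon,\sqrt{k(t)}\,G\big).$$
The function $\phi$ extends continuously to $[0,1]$. We have $\phi(0)=ne$, and the left side of (A.9) equals $ne-\phi(1)$.

Let $v^*$ be the minimizer, $c_i=\gamma_t''(x_i-a_iv^*)$ and $L=\nu+\sum a_i^2c_i$. Implicit differentiation gives
$$\partial_t\Psi=-\tfrac12\sum_ic_i,\qquad \partial_{x_i}^2\Psi=c_i-a_i^2c_i^2/L,\qquad \partial_\xi^2\Psi=-\nu/L.$$
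These are bounded for $t$ away from $1$. By Gaussian integration by parts,
$$\phi'(t)=-\frac12E\,\frac{\nu D_t+\sum a_i^2c_i^2}{\nu+\sum a_i^2c_i}\ge-\frac{D_t}2.$$
Integration proves (A.9).

Next, $E\gamma_t''(\sqrt t\,\epsilon)=d$, and the derivative of $E\gamma_t'(\sqrt t\,\epsilon)^2$ in $t$ is $E\gamma_t''(\sqrt t\,\epsilon)^2$. Since $\gamma_t''$ is not constant,
$$\sigma^2=\int_0^1E\gamma_t''(\sqrt t\,\epsilon)^2\,dt<d\int_0^1D_t\,dt=2de.$$
This is $\kappa>1$.

(b) Write $\epsilon_i=\varsigma_iN_i$, with $\varsigma_i>0$ independent of $N_i\sim N(0,1)$. Given $G$ and the $N_i$, the expression in braces in (A.9) is jointly concave in $(v,\varsigma)$. Its maximum over $v$ is therefore concave in $\varsigma$. By Jensen's inequality, replacing each $\varsigma_i$ by its mean can only increase the left side of (A.9), and it leaves $e$ unchanged. So (A.9) follows from (a). Finally, $\kappa=(4/\pi)E(\varsigma)E(1/\varsigma)\ge4/\pi$. □

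### Proof of Corollary 1

Inequality (A.7) holds with $\Delta=\kappa-1$. If $\alpha=0$ or $\theta\ge1$, the ratio $K'_\theta/K'_1$ is nondecreasing, so $K_\theta-\Delta K_1$ is largest at $0$ or at $1$. If $\theta\le1$ and $\Delta\ge1$, it is largest at $0$. With (3.2), this gives the formula for $\mathcal P$.

If $\kappa>2$ then $\theta_c>1$, and if $\alpha=0$ then $\theta_c=\Delta$. In both cases $\theta>\theta_c$ implies $D>\Delta$, and Theorem 3(i) applies.

Let $\theta<\theta_c$. The same monotonicity shows that $K_\theta\le\Delta'K_1$ on $[0,1]$ for some $\Delta'\in[0,\Delta)$. The middle term in (A.7) is then at most $-(\Delta-\Delta')(w+\alpha w')$. Hence $w+\alpha w'\to0$ along maximizing sequences.

It follows from (A.5) that $S\to0$ and $r\to0$, and then from (A.6) that $EA_a(V)\to\kappa e_0$. Since $\kappa>1$, Lemma 4(ii) gives $|a|_\infty\ge\eta(1+\|a\|)$ for some $\eta>0$. Both conclusions now follow from (4.1). □

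## Appendix B: Additional technical material

### B.1. Proof of Lemma 2

By Hoeffding's inequality, the process $H^\circ=H-EH$ has sub-Gaussian increments for the Frobenius norm. We use the following standard consequence of chaining and peeling; see van de Geer [27]. Let $\mathcal T$ contain $0$ and let $p\ge1$. Suppose that, for all $R>0$ and $\eta\in(0,1)$, the set $\{h\in\mathcal T:\|h\|\le R\}$ is covered by $(C/\eta)^p$ balls of radius $\eta R$. Then, for all $c,x>0$,
$$P\Big[\sup_{\mathcal T}\{H^\circ(h)-c\|h\|^2\}>C_c(p+x)\Big]\le e^{-x}. \tag{B.1}$$

Rank-one matrices satisfy the covering condition with $p=CJ$. By Dudley's bound, the oscillation of $H^\circ$ in (iii) is w.h.p. at most $C\eta J\sqrt{\log(CR/\eta)}$. Moreover $|EH(h)-EH(h')|\le C(\|X\|+\|h\|+\|h'\|)\|h-h'\|$. This proves (iii).

For (i) and (ii), put $\tilde H(h)=H(h)+\frac14\sum\Gamma(h_{t,j})$ and $N=T+J$. Fix a large $B$ and $\beta\in(0,2]$. Consider rank-one $h$ with $\rho(h)\le J^{3/2}$ and with at most $\beta J$ nonzero rows and columns. We show that w.h.p., for all such $h$,
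$$\tilde H(h)\le\{\omega_1(B)+C_B\,\omega_2(\beta)\}J, \tag{B.2}$$
where $\omega_1(B)\to0$ as $B\to\infty$ and $\omega_2(\beta)\to0$ as $\beta\to0$.

This implies (i). If $H(h)\ge0$ and $\rho(h)>C_1J$, shrink $h$ until $\rho(h)=C_1J$. By concavity $H$ stays nonnegative, so $\tilde H\ge cC_1J$. For large $C_1$, this contradicts (B.2) with $\beta=2$. Part (ii) follows from (i) and (B.2), on choosing first $B$ and then $\beta$.

To prove (B.2), split $u$ and $v$ by sign. This gives four blocks, and by symmetry we may assume $u,v\ge0$. Order rows and columns by decreasing $u_t$ and $v_j$. Let $\bar h=\min(h,B)$ entrywise.

*Levels above $B$.* Let $\mathcal S_x=\{(t,j):h_{t,j}>x\}$, which is a Young diagram. Let $n_x$ be the number of its cells with $|y_{t,j}|>x/2$. If $\psi(B/2)\ge1/2$, then
$$\tilde H(h)-\tilde H(\bar h)=\int_B^\infty\sum_{\mathcal S_x}\{\psi(y_{t,j}-x)+\tfrac14\Gamma'(x)\}\,dx\le\frac14\int_B^\infty(8n_x-|\mathcal S_x|)\,dx.$$
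Let $k$ be the side of the largest square in $\mathcal S_x$. Then $|\mathcal S_x|\ge k^2$, and the diagram lies in the union of the first $k$ rows and the first $k$ columns.

Fix an ordered list of $k$ rows. Let $\iota_{1j},\dots,\iota_{kj}$ be the indicators of $|y|>x/2$ along column $j$. Their means are at most $\pi(x)=P(|\epsilon|>x/4)$. Put
$$L_j=\max_{0\le l\le k}\sum_{i\le l}(8\iota_{ij}-1/2).$$
A positive maximum is attained at an index $l$ with $\iota_{lj}=1$. For large $B$, therefore,
$$Ee^{L_j}\le1+\pi(x)e^8\sum_{l\ge0}\big[e^{-1/2}\{1+\pi(x)e^8\}\big]^l\le1+C\pi(x).$$
Hence $\sum_jL_j\le C\pi(x)N+(k+3)\log N$, except on an event of probability $N^{-k-3}$. Take a union bound over all $k$, all ordered lists of $k$ rows or $k$ columns, and the levels $x=2^iB\le N$.

Each column meets the first $k$ rows of the diagram in an initial segment. Each later row meets the diagram in an initial segment of the first $k$ columns. Using the monotonicity of the indicators in $x$, we obtain w.h.p., for all $h$ and all $x\in[B,N]$,
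$$8n_x-|\mathcal S_x|\le C\pi(x/2)N+2(k+3)\log N-k^2/2\le C\{\pi(x/2)N+\log^2N\}.$$
By Condition 2, $\max|y_{t,j}|\le N^{3/4}$ w.h.p., so $n_x=0$ for $x>2N^{3/4}$. The integral is thus at most $CN\int_B^\infty\pi(x/2)\,dx+o(J)$. This gives the first term of (B.2).

*Levels below $B$.* We have $|\Gamma(x)-\Gamma(x-h)+\Gamma(h)|\le C|xh|$, and $\Gamma(h)\ge ch^2/B$ on $[0,B]$. Hence
$$\tilde H(\bar h)\le H^\circ(\bar h)-c_B\|\bar h\|^2+C_B\sum_{h_{t,j}\ne0}X_{t,j}^2.$$
The last sum is at most $\omega_2(\beta)J$, by uniform integrability. The first two terms are additive over blocks. With $k=\lceil2J^{3/4}\rceil$, split the matrix into its first $k$ rows (all rows if $T<k$), the rest of its first $k$ columns, and the remainder.

On the remainder all entries are at most $1$, because $\rho(h)<k^2$. There $\bar h$ has rank one, and (B.1) applies with $p=C\beta J\log(3/\beta)$.

For the first block, normalize $|u|_\infty=1$, so that $|v|_\infty\le J^{3/2}$. Rounding $u$ to multiples of $N^{-4}$ has an $o(1)$ effect, and leaves $\exp(Ck\log N)$ choices for the rows and their coefficients. Fix one choice.

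Each column of $\bar h$ lies on the curve $v\mapsto\min(uv,B)$, whose coordinates are nonnegative and nondecreasing. Two points $\xi,\xi'$ of this curve satisfy $\|\xi-\xi'\|^2\le\big|\|\xi\|^2-\|\xi'\|^2\big|$. So (B.1) applies to each column with $p=2$. The suprema for different columns are independent and have uniformly exponential tails.

Chernoff's inequality and a union bound over the choices and over the set of nonzero columns bound the first block by $C_B\{\beta J\log(3/\beta)+k\log N\}$ w.h.p. The second block is treated in the same way. This proves (B.2). □

### B.2. Proof of Lemma 3

Write $\psi(\epsilon)$ for the matrix of scores, and consider the remainder $H(h)-\langle\psi(\epsilon),h\rangle$. By the continuity of $\Gamma''$, its mean is $d\langle X,h\rangle-d\|h\|^2/2+o(J)$.

Let $\eta=\max|X_{t,j}|+R/\sqrt T$. The $(t,j)$ term of the remainder is Lipschitz in $h_{t,j}$, with constant $L_{t,j}=\psi(\epsilon_{t,j}+\eta)-\psi(\epsilon_{t,j}-\eta)$. We have $L_{t,j}\le2$ and $EL_{t,j}\le C\eta\to0$. By symmetrization and contraction, the expected supremum of the absolute centered remainder is at most $CR\sqrt J\,E\|(\zeta_{t,j}L_{t,j})\|_{\rm op}$, where the $\zeta_{t,j}$ are random signs.

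For a matrix with i.i.d. centered entries $\xi$, Latała's inequality [22] bounds the expected operator norm by $C\sqrt J(E\xi^4)^{1/4}$. The centered remainder is therefore $o(J)$ in expectation, uniformly in $h$.

It remains to replace $\psi(\epsilon)$ by $\sigma W$. We use the Lindeberg method, as in Chatterjee [11]. Absorb the non random terms into $Q_i$. Partition the family into $\exp(C_\delta J)$ sets of diameter $\delta\sqrt J$. In each set keep one matrix, and attach to it the supremum of the $Q_i$ over the set. By the operator norm bound, this costs at most $C\delta J$ in either model.

Replacing the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$ costs at most $C_\delta J/\beta$. The third derivative of this function in any noise entry is at most $C\beta^2R^3T^{-3/2}$. The first two moments of the entries agree, so exchanging them one at a time costs $O(\beta^2J/\sqrt T)$. Let $J\to\infty$, then $\beta\to\infty$, and then $\delta\to0$. □

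### B.3. Proof of Lemma 4

Write $A_a'(v)=\sum a_i\psi(\epsilon_i-a_iv)$.

(i) Concavity gives $A_a(V)\le A'_a(0)V$, and hence $EA_a(V)\le\sigma\|a\|$.

Now let $\|a\|=1$ and $v\ge1$. The sum $vA'_a(v)$ has mean at most $-c\rho(va)$, and $\rho(va)\ge v$. The concavity of $\psi$ implies
$$|x|\,|\psi(\epsilon-x)-\psi(-x)|\le4\min(|x|,|\epsilon|).$$
So the second and third absolute central moments of the $i$-th term are at most $C\rho(va_i)$. By Rosenthal's inequality (see [8]), the third absolute central moment of the sum is at most $C\rho(va)^{3/2}$. Hence $E\{vA'_a(v)\}_+\le C\rho(va)^{-1/2}\le Cv^{-1/2}$.

Let $\bar v$ be the truncation of $v$ to $[-K,K]$, with $K\ge1$. Integration and symmetry give
$$E\sup_v\{A_a(v)-A_a(\bar v)\}\le CK^{-1/2}. \tag{B.3}$$
Taking $K=1$ shows that $E\sup_vA_a(v)\le C$. This supremum does not depend on the scale of $a$, which proves (i).

(ii) If $\|a\|\le\sqrt\eta$, use (i). Otherwise put $\tilde a=a/\|a\|$, so that $|\tilde a|_\infty\le2\sqrt\eta$. Let $\bar V$ be the truncation of $\|a\|V$ to $[-K,K]$, and let $G''=A'_{\tilde a}(0)/\sigma$. The variables $G$, $M$ and $G''$ are orthonormal.

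For fixed $K$, the mean and the variance of $A'_{\tilde a}(v)-\sigma G''+dv$ tend to zero as $\eta\to0$, uniformly in $|v|\le K$. Integrating in $v$ and using (B.3),
$$EA_a(V)\le\sigma E(G''\bar V)-\tfrac d2E\bar V^2+CK^{-1/2}+o(1). \tag{B.4}$$
We may assume that the left side is positive. Then $E\bar V^2\le C$, so truncation occurs with probability at most $C/K^2$. It follows that $\bar s=E(G\bar V)/\|a\|$ and $\bar\mu=E(M\bar V)/\|a\|$ are uniformly close to $s$ and $\mu$ for large $K$.

The first two terms in (B.4) sum to at most $e_0\{E(G''\bar V)\}^2/E\bar V^2$, read as zero if $\bar V=0$. Since $E\bar V^2\le\|a\|^2$, Bessel's inequality bounds this by $e_0(1-\bar s^2-\bar\mu^2)$. Choose $K$ large and then $\eta$ small.

(iii) Let $V_0=sG+\mu M$. It is independent of the errors, and $E(V-V_0)^2\le1-w$. For $w\ge1/2$ we have $E\rho(V_0)\ge c$, by compactness. Since $\rho(xy)\ge\rho(x)\rho(y)$,
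$$EA_a(V_0)=-\sum_iE\Gamma(a_iV_0)\le-c\rho(a).$$
Given $V_0$, the variable $A_a'(V_0)$ has variance at most $\|a\|^2$ and mean at most $C(1+|V_0|)\rho(a)$ in absolute value. By concavity, $A_a(V)\le A_a(V_0)+A_a'(V_0)(V-V_0)$. Cauchy–Schwarz now gives
$$EA_a(V)\le-c\rho(a)+\sqrt{1-w}\,\{\|a\|+C\rho(a)\}.$$
For small $1-w$, the claim follows from $\rho(a)\ge\rho(\|a\|)$. □

## References

[1] Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

[2] Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.

[3] Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

[4] Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9.

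[5] Bodelet, J. and La Vecchia, D. (2022). Robust sieve M-estimation with an application to dimensionality reduction. *Electron. J. Stat.* 16, 3996–4030.

[6] Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

[7] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[8] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.

[9] Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.

[10] Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv preprint.

[11] Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.

[12] Chen, W.-K. and Sen, A. (2023). On $\ell_p$-Gaussian–Grothendieck problem. *Int. Math. Res. Not.*

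[13] Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. *Econometrica* 89.

[14] Cook, N. A., Ducatez, R. and Guionnet, A. (2023). Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv preprint.

[15] Croux, C., Filzmoser, P., Pison, G. and Rousseeuw, P. J. (2003). Fitting multiplicative models by robust alternating regressions. *Stat. Comput.* 13.

[16] Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.

[17] Gillis, N. and Vavasis, S. A. (2018). On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.* 43.

[18] Gong, P., Lai, L. and Ma, J. (2026). Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

[19] He, Y., Li, L., Liu, D. and Zhou, W.-X. (2023). Huber principal component analysis for large-dimensional factor models. arXiv:2303.02817.

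[20] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

[21] Krzakala, F., Xu, J. and Zdeborová, L. (2016). Mutual information in rank-one matrix estimation. arXiv:1603.08447.

[22] Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

[23] Montanari, A. and Richard, E. (2016). Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inform. Theory* 62.

[24] Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *J. Econometrics* 168.

[25] Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

[26] Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2022). Computationally efficient and statistically optimal robust low-rank matrix and tensor estimation. arXiv:2203.00953.

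[27] van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.
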